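# Optimal rates in copula based median regression when the copula density jumps at the median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\varepsilon$, where the conditional median $m$ has Hölder smoothness $s$ on $[0,1]$ and $(\varepsilon,X)$ follows a parametric copula model, as proposed by Braekers and Van Keilegom (2009). Two of their copula constructions have a density that jumps along the median line. We determine the exact minimax rates in such models. We assume that the copula family is regularly parametrized, that its densities are positive and Lipschitz on either side of the line, and that the jump ratio changes at non-zero speed along the line. The marginal densities are unknown and subject only to upper and lower bounds. They need not be continuous anywhere.

The minimax rate for $m$ in supremum norm is $(\log n/n)^{s/(2s+1)}$ for $s<2$, and $n^{-s/(s+3)}$, without a logarithm, for $s\ge2$. The conditional distribution function of $Y$ given $X$ can be estimated uniformly at rate $n^{-1/2}$ if and only if $s\ge3$. The lower bounds for $m$ hold even for a known copula and normal errors, because uniform margins force the jump to vanish somewhere. For $s\ge2$ we also quantify what happens near the independence copula.

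**Keywords:** Conditional distribution; Copulas; Median regression; Minimax rates; Nonregular models.

**MSC Classification:** Primary: 62G08. Secondary: 62C20, 62G20, 62H05.

## 1 Introduction

We study the regression model
$$Y=m(X)+\varepsilon,\qquad (\varepsilon,X)\sim\mathcal C_\theta(F_\varepsilon(\cdot),F_X(\cdot)),\tag{1.1}$$
introduced by Braekers and Van Keilegom (2009), BVK hereafter. The function $m$, the margins $F_\varepsilon$ and $F_X$, and the parameter $\theta\in\Theta$ are unknown. The constraints $F_\varepsilon(0)=1/2$ and $\mathcal C_\theta(1/2,v)=v/2$ make $m$ the conditional median. If $c_\theta$ is the copula density and $\mathcal C^2_\theta(u,v)=\int_0^uc_\theta(t,v)\,dt$, the conditional distribution of the response is
$$F(y|x)=\mathcal C_\theta^2\big(F_\varepsilon(y-m(x)),F_X(x)\big).\tag{1.2}$$

BVK estimate (1.2) by inserting a kernel median with bandwidth $h$. They obtain the pointwise rate $(nh)^{-1/2}$ with $nh^4\to0$, which is slower than $n^{-3/8}$. In their theory the copula changes the asymptotic variance of the fully nonparametric estimator, but not its rate. We ask how much more the model can give.

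The question comes from the median constraint. Common copulas violate it, so BVK transform them. They observe that their second and third transformations produce a density that is discontinuous at $u=1/2$. These copulas fall outside their smoothness condition on $F(y|x)$, and they produce the largest biases in their simulations. The discontinuity is nevertheless informative, since it marks the graph of $m$ in the scatter plot.

It is well known that a jump speeds up estimation. An edge of smoothness $s$ whose contrast is bounded away from zero can be recovered uniformly at rate $(\log n/n)^{s/(s+1)}$ (Korostelev and Tsybakov (1993)), compared with the regular rate $(\log n/n)^{s/(2s+1)}$ of Stone (1982). For regression with one-sided errors, see Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014) and Drees, Neumeyer and Selk (2019). Chernozhukov and Hong (2004) treat two-sided, non-vanishing jumps along a parametric curve. Baraud, Birgé and Sart (2017) give Hellinger-type risk bounds for irregular errors that are independent of the covariate.

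Model (1.1) differs from these settings in two ways. First, the jump cannot stay away from zero. Write $c_\theta^\pm(v)=c_\theta(1/2\pm,v)$. Uniform margins imply
$$\int_0^1\{c_\theta^+(v)-c_\theta^-(v)\}\,dv=0,\tag{1.3}$$
so a continuously varying jump vanishes at some point. In a window of width $h$ around that point, the jump contributes information of order $nh\cdot h^2\cdot h^s$ about a displacement of size $h^s$. This suggests the rate $n^{-s/(s+3)}$. A vanishing design density has a comparable effect in regular regression; see Gaïffas (2005).

Second, we wish to impose no smoothness on the margins, as is customary in copula models. The error density may then have jumps of order one anywhere, and it may cancel the jump of the copula at any chosen covariate value. Near that value the signal has relative size $h$, and it must be separated from an unknown background whose irregularities have size one.

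We prove that, for $s\ge2$, the rate $n^{-s/(s+3)}$ is nevertheless attainable and optimal. The upper bound requires the density bounds and regularity conditions of Section 3, chiefly that the ratio $\rho_\theta=c_\theta^+/c_\theta^-$ changes at non-zero speed. Under these conditions the whole function $F(y|x)$ is estimable at the parametric rate exactly when $s\ge3$, and for $s<2$ the jump does not improve the uniform rate at all. The main new tool is Lemma A.3, which eliminates the unknown error density by comparing four covariate cells.

Section 2 constructs the estimators and Section 3 states the upper and lower bounds. Section 4 verifies the conditions for the two discontinuous constructions of BVK. The proofs are in the Appendix.

## 2 The estimators

The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $X\in[0,1]$. For $s>0$ and $\ell=\lceil s\rceil-1$, let $\Sigma(s,L)$ be the set of functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and which satisfy $|g^{(\ell)}(x)-g^{(\ell)}(x')|\le L|x-x'|^{s-\ell}$. Let $\mathcal N\subset\Sigma(s,L)$ be a finite $n^{-2}$-net in supremum norm, and put
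$$\pi_n=(\log n/n)^{s/(2s+1)}.$$
For an interval $J$, let $x_J$ be its midpoint and $n_J$ the number of $X_i$ in $J$. We use the convention $0/0=0$.

We start with a preliminary estimator. Divide $[0,1]$ into $\lceil\pi_n^{-1/s}\rceil$ equal cells. Let $\mathcal G$ consist of those $g\in\mathcal N$ for which
$$\Big|\sum_{X_i\in J}\{I(Y_i\le g(X_i))-1/2\}\Big|\le(n_J\log n)^{1/2}\quad\text{for every cell }J.\tag{2.1}$$
If there is no such $g$, put $\mathcal G=\mathcal N$. Let $\tilde m$ be the first element of $\mathcal G$ in a fixed ordering. For $s<2$ our estimator of $m$ is $\hat m=\tilde m$.

Each curve $g$ yields estimators of the other components. Define
$$\hat H_g(e,x)=n^{-1}\sum_{i=1}^nI(Y_i-g(X_i)\le e,\ X_i\le x),$$
with margins $\hat F_{\varepsilon,g}$ and $\hat F_X$. Let $\hat\theta_g$ minimize $\|\hat H_g-\mathcal C_\theta(\hat F_{\varepsilon,g},\hat F_X)\|_\infty$ over $\Theta$, and set
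$$\hat F_g(y|x)=\mathcal C^2_{\hat\theta_g}\big(\hat F_{\varepsilon,g}(y-g(x)),\hat F_X(x)\big).\tag{2.2}$$

For $s\ge2$ we improve on $\tilde m$ by comparing the elements of $\mathcal G$ in pairs. Fix $\alpha\in(0,1/20]$ and $\eta\in(0,1]$. For distinct $g,g'\in\mathcal N$, let $W=\|g-g'\|_\infty$, let $w$ be the power of two with $w/2<W\le w$, and put $h=w^{1/s}$. Let $\mathcal J_w$ be the partition of $[0,1]$ into $\lceil1/(\eta h)\rceil$ equal cells. We select cells of $\mathcal J_w$ as follows.

* If $|g-g'|>(1-3\alpha)W$ everywhere, we call the pair *flat* and select the first and last cells.
* Otherwise, continuity gives points $x_1,\dots,x_4$ at which $g-g'$ has a common sign and
$$|g(x_i)-g'(x_i)|=d_i:=\{1-(4-i)\alpha\}W.$$
We select the cells $J_1,\dots,J_4$ containing these points.

The selection is fixed in advance for each unordered pair. Put $\hat c_J^\pm=c^\pm_{\hat\theta_{\tilde m}}(\hat F_X(x_J))$ and
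$$\hat N_J(g,r)=\frac1{n_J\hat c_J^\pm}\sum_{X_i\in J}\{I(Y_i\le g(X_i)+r)-I(Y_i\le g(X_i))\},\tag{2.3}$$
with the sign $+$ for $r>0$ and $-$ for $r\le0$. If $g=m$ and $r$ is small, this estimates $F_\varepsilon(r)-1/2$ in every cell. We therefore measure the lack of fit of $g$ by
$$\hat D(g;g')=\max_{J,J'}\ \sup_{|r|\le4w}|\hat N_J(g,r)-\hat N_{J'}(g,r)|,\tag{2.4}$$
where the maximum is over the selected cells.

We say that $g'$ *beats* $g$ if $\hat D(g';g)\le\hat D(g;g')$. Let $R(g)$ be the largest distance $\|g-g'\|_\infty$ to an element $g'\in\mathcal G$ that beats $g$, with $R(g)=0$ if there is none. We define $\hat m$ as a minimizer of $R$ over $\mathcal G$, and estimate $F(y|x)$ by $\hat F_{\hat m}(y|x)$.

Near independence we use a variant $\check m$. It is defined in the same way with $\alpha=1/20$, except that for flat pairs (2.4) is replaced by $|n^{-1}\sum_iI(Y_i\le g(X_i))-1/2|$.

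**Remark 2.1.** The passage from pairwise comparisons to an estimator is the device of Birgé (2006). Sign constraints like (2.1) are used by Dümbgen and Johns (2004), and minimum distance estimation of copula parameters is studied by Tsukahara (2005). The part specific to our problem is the comparison (2.4).

**Remark 2.2.** The estimators search a very large net, and their tuning depends on $s$ and on the constants of the model. They serve to establish the optimal rates. We do not claim that they are adaptive or computationally practical.

## 3 Asymptotic properties

Fix $s,L>0$, $B\ge1$ and $A\ge5B$. We use the following conditions.

**(A1)** $m\in\Sigma(s,L)$.

**(A2)** $X$ has a density with $1/A\le f_X\le A$ on $[0,1]$. The error has median zero and a density with $f_\varepsilon\le A$ on $\mathbb R$ and $f_\varepsilon\ge1/A$ on $[-1,1]$.

**(A3)** $\Theta$ is a compact subset of a Euclidean space, and:

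(i) $\mathcal C_\theta(1/2,v)=v/2$ and $1/B\le c_\theta\le B$. On each of the sets $\{u<1/2\}$ and $\{u>1/2\}$, the map $(\theta,u,v)\mapsto c_\theta(u,v)$ is Lipschitz with constant $B$.

(ii) $\|\mathcal C_\theta-\mathcal C_{\theta'}\|_\infty\ge\|\theta-\theta'\|/B$.

**(A4)** There are numbers $\lambda_\theta\in[0,1]$ such that, for all $v,v'$:

(i) $|c_\theta^\pm(v)-c_\theta^\pm(v')|\le B\lambda_\theta|v-v'|$.

(ii) $|\rho_\theta(v)-\rho_\theta(v')|\ge\lambda_\theta|v-v'|/B$.

The number $\lambda_\theta$ measures the strength of the dependence at the median. Define
$$r_n=\begin{cases}(\log n/n)^{s/(2s+1)},&s<2,\\ n^{-s/(s+3)},&s\ge2,\end{cases}\qquad \delta_n(\theta)=(n\lambda_\theta^2)^{-s/(s+3)},$$
with $\delta_n(\theta)=\infty$ if $\lambda_\theta=0$. All $O_P$ and $o_P$ statements are uniform over $\theta\in\Theta$ and over $(m,F_\varepsilon,F_X)$ satisfying (A1) and (A2).

**Theorem 3.1** *Assume (A1)–(A4) and $\lambda_0:=\inf_\Theta\lambda_\theta>0$. Take $\alpha=\lambda_0/(128A^3B^3)$ and let $\eta$ be a sufficiently small constant. Then*
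$$\|\hat m-m\|_\infty=O_P(r_n),\qquad \sup_{x,y}|\hat F_{\hat m}(y|x)-F(y|x)|=O_P(r_n+n^{-1/2}).$$
*If $s>3$, then moreover $\|\hat H_{\hat m}-\hat H_m\|_\infty=o_P(n^{-1/2})$.*

We call $a_n$ a *lower bound* for an estimation problem if there is $\kappa>0$ such that, for all large $n$, every estimator has error at least $\kappa a_n$ with probability at least $\kappa$ under some distribution in the model.

**Theorem 3.2** *Assume (A3)(i) and (A4)(i). Let $X$ be uniform and let $\theta$ be known, possibly depending on $n$. Put $b_n=\min\{n^{-s/(2s+1)},\delta_n(\theta)\}$.*

*(a) Let $\varepsilon$ be standard normal and let $m$ range over $\Sigma(s,L)$. Then $b_n$ is a lower bound for estimating $m$, and for estimating $F(\cdot|\cdot)$, in supremum norm. If $s<2$, so is $\pi_n$.*

*(b) For every $x_0\in[0,1]$ there is an error distribution satisfying (A2), depending only on $\theta$ and $x_0$, for which $b_n$ is a lower bound for estimating $m(x_0)$, and for estimating $F(0|x_0)$, over $m\in\Sigma(s,L)$.*

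*(c) Let $m=0$ and let $F_\varepsilon$ range over (A2). Then $n^{-1/2}$ is a lower bound for estimating $F(1|x_0)$, for every $x_0$.*

Condition (A3)(i) implies (A4)(i) with $\lambda_\theta=1$. Thus no copula satisfying (A3)(i) permits a uniform rate faster than $r_n$. Under the assumptions of Theorem 3.1, the minimax rates in supremum norm are exactly as follows.

| Smoothness | Rate for $m$ | Rate for the conditional distribution |
|---|---|---|
| $0<s<2$ | $(\log n/n)^{s/(2s+1)}$ | $(\log n/n)^{s/(2s+1)}$ |
| $2\le s<3$ | $n^{-s/(s+3)}$ | $n^{-s/(s+3)}$ |
| $s\ge3$ | $n^{-s/(s+3)}$ | $n^{-1/2}$ |

The last theorem allows the family to contain the independence copula.

**Theorem 3.3** *Assume (A1)–(A4) and $s\ge2$, and let $\eta$ be a sufficiently small constant. Then*
$$\|\check m-m\|_\infty+\sup_{x,y}|\hat F_{\check m}(y|x)-F(y|x)|=O_P\big(n^{-1/2}+\min\{\pi_n,\delta_n(\theta)\}\big).$$

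**Remark 3.1.** For the conditional distribution, Theorems 3.2 and 3.3 give the exact rate $n^{-1/2}+(n\lambda_\theta^2)^{-s/(s+3)}$ whenever $s\ge2$ and $\lambda_\theta\ge n^{-(s-2)/(4s+2)}$. For weaker dependence the two bounds agree up to a logarithmic factor. The estimator $\check m$ does not require knowledge of the true strength of dependence.

**Remark 3.2.** The last assertion of Theorem 3.1 says that the residuals can replace the true errors in the joint empirical process. With regular errors this fails in general (Akritas and Van Keilegom (2001)). Drees, Neumeyer and Selk (2019) prove an analogous equivalence for one-sided errors.

**Remark 3.3.** Some condition like (A4)(ii) is necessary for the faster rate. Suppose that $\rho_\theta$ is constant in a neighbourhood of $x_0$. The margin constructed for Theorem 3.2(b) then cancels the jump on the whole neighbourhood, and the same proof gives the lower bound $n^{-s/(2s+1)}$.

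## 4 Example: transformed Frank and Plackett copulas

Let $c_\theta^\circ$ be the density of the Frank or the Plackett copula. Let $\Theta$ be a compact interval of admissible parameters, and let $\theta_I$ be the value giving independence ($0$ and $1$, respectively). Put $p(v)=\int_0^{1/2}c_\theta^\circ(u,v)\,du$, and let $\mu(v)$ be the median of the density $c_\theta^\circ(\cdot,v)$.

Constructions 2 and 3 of BVK are the copulas of a pair $(T,V)$, where $V$ is uniform and the conditional density $k(t|v)$ of $T$ is as follows.

| | $t<1/2$ | $t>1/2$ |
|---|---|---|
| Construction 2 | $c_\theta^\circ(t,v)/\{2p(v)\}$ | $c_\theta^\circ(t,v)/\{2(1-p(v))\}$ |
| Construction 3 | $2\mu(v)\,c_\theta^\circ(2t\mu(v),v)$ | $2(1-\mu(v))\,c_\theta^\circ\big(1-2(1-t)(1-\mu(v)),v\big)$ |

Hence $c_\theta(u,v)=k(t|v)/\int_0^1k(t|v')\,dv'$ with $t=F_T^{-1}(u)$. This function is positive and smooth in $(\theta,u,v)$ on each closed half of the square, which gives (A3)(i). It equals one at $\theta_I$, so (A4)(i) holds with $\lambda_\theta=\min\{1,|\theta-\theta_I|\}$.

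Up to a factor free of $v$, the ratio $\rho_\theta$ equals $p/(1-p)$ in Construction 2 and $(1-\mu)/\mu$ in Construction 3. For the Frank copula,
$$\log\frac{p(v)}{1-p(v)}=-\theta(v-\tfrac12),\qquad \mu(v)=\frac12+\frac1\theta\log\frac{\cosh(\theta v/2)}{\cosh(\theta(1-v)/2)}.$$
For the Plackett copula,
$$\log\frac{p(v)}{1-p(v)}=-2\operatorname{arsinh}\frac{(\theta-1)(v-\frac12)}{\sqrt\theta},\qquad \mu(v)=\frac12+\frac{\theta-1}{\theta+1}(v-\tfrac12).$$
In all four cases $(\log\rho_\theta)'$ has constant sign in $v$, and its modulus is at least a constant multiple of $\lambda_\theta$. This gives (A4)(ii).

The values of $(\log\rho_\theta)'(1/2)$ in the four cases are
$$-\theta,\qquad-4\tanh(\theta/4),\qquad-2(\theta-1)/\sqrt\theta,\qquad-4(\theta-1)/(\theta+1).$$
Each has a strictly negative derivative in $\theta$. The continuously differentiable map $\theta\mapsto\mathcal C_\theta$ is therefore injective. Its derivative is never the zero function, since otherwise $\partial_\theta c_\theta$, and hence $\partial_\theta(\log\rho_\theta)'(1/2)$, would vanish. Compactness now gives (A3)(ii) for $B$ large enough.

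Theorems 3.2 and 3.3 thus apply to all four families, and Theorem 3.1 applies if $\theta_I\notin\Theta$. The simulations of BVK use a uniform covariate, normal errors, a quadratic median and $\theta\ne\theta_I$. For Constructions 2 and 3 this setting belongs to a nonparametric class over which the conditional distribution is uniformly estimable at rate $n^{-1/2}$.

## Appendix: Proofs

The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $s,L,A,B$ and $\alpha$. In particular, they do not depend on $\eta$. We write $\lambda=\lambda_\theta$ and fix $g_0\in\mathcal N$ with $\|g_0-m\|_\infty\le n^{-2}$. Let $H$ be the distribution function of $(\varepsilon,X)$ and put $\zeta_n=\|\hat H_m-H\|_\infty$. Since quadrants form a VC class, $\zeta_n=O_P(n^{-1/2})$.

If $\Delta\in\Sigma(s,2L)$ and $W=\|\Delta\|_\infty>0$, then
$$|\Delta(x)-\Delta(x')|\lesssim W\big(|x-x'|/W^{1/s}\big)^{\min(s,1)}.\tag{A.1}$$
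For $s\le1$ this is the definition. For $s>1$, take a subinterval of $[0,1]$ of length $t=(W/2L)^{1/s}$ containing $x$. On it, the Taylor polynomial of $\Delta$ at $x$ is bounded by $2W$. Equivalence of norms for polynomials of degree $\ell$ gives $|\Delta'(x)|\lesssim W/t$.

**Lemma A.1** *Assume (A1)–(A3). There is a constant $K_0$ such that, with probability tending to one, $g_0\in\mathcal G$ and $\|g-m\|_\infty\le K_0\pi_n$ for all $g\in\mathcal G$.*

**Proof.** By Chernoff's bound, all cells in (2.1) satisfy $n_J\ge n|J|/(2A)$ with probability tending to one. Then $(\log n/n_J)^{1/2}\lesssim\pi_n$. Hoeffding's inequality, applied conditionally on the design, shows that with probability tending to one
$$\Big|\sum_{X_i\in J}\{I(\varepsilon_i\le t)-P(\varepsilon_i\le t|X_i)\}\Big|\le(n_J\log n)^{1/2}$$
for all cells and all $t\in\{0,\pm K_0\pi_n/2\}$. With probability at least $1-2A/n$, no error lies in $[-n^{-2},n^{-2}]$. On these events $g_0$ satisfies (2.1).

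Suppose that $\|g-m\|_\infty>K_0\pi_n$. For $K_0$ large, (A.1) gives a cell on which $g-m$ has constant sign and modulus at least $K_0\pi_n/2$. On that cell the left side of (2.1) is at least $n_JK_0\pi_n/(2AB)-(n_J\log n)^{1/2}$. For $K_0$ large this violates (2.1). $\square$

**Lemma A.2** *Assume (A2) and (A3). For every curve $g$,*
$$\|\hat\theta_g-\theta\|+\sup_{x,y}|\hat F_g(y|x)-F(y|x)|\lesssim\zeta_n+\|g-m\|_\infty.$$

**Proof.** Put $d=\|g-m\|_\infty$ and $t=\zeta_n+Ad$. Since $\hat H_m(e-d,x)\le\hat H_g(e,x)\le\hat H_m(e+d,x)$, the function $\hat H_g$ and its margins are within $t$ of $H$ and its margins. Copulas are 1-Lipschitz in each argument. Hence the criterion defining $\hat\theta_g$, evaluated at $\theta'$, is within $3t$ of $\|\mathcal C_{\theta'}-\mathcal C_\theta\|_\infty$. By (A3)(ii), $\|\hat\theta_g-\theta\|\le6Bt$. The second bound follows because $\mathcal C^2_\theta(u,v)$ is Lipschitz in $(\theta,u,v)$. $\square$

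In the next two lemmas we assume (A1)–(A4) and $s\ge2$. We first define a deterministic counterpart of (2.3). Put $\rho(x)=\rho_\theta(F_X(x))$ and $\rho_J=\rho(x_J)$. The function $\rho$ is continuous, and
$$B^{-2}\le\rho\le B^2,\qquad|\rho(x)-\rho(x')|\ge\lambda|x-x'|/(AB).\tag{A.2}$$
For $a>0$ let $q_a(e)=f_\varepsilon(e)a^{I(e>0)}$ and $Q_a(e)=\int_0^eq_a$. Let $Z_J$ have the law of $(g-m)(X)$ given $X\in J$, and set
$$N_J(g,r)=\rho_J^{-I(r>0)}E\{Q_{\rho_J}(Z_J+r)-Q_{\rho_J}(Z_J)\}.\tag{A.3}$$
Define $D(g;g')$ by (2.4) with $N_J$ in place of $\hat N_J$.

**Lemma A.3** *For each power of two $w\le1/6$ there is a set $S_w\subset[0,1]$ of one or two points, depending only on $w$ and the true distribution, with the following property. Let $\eta$ be small enough and $n$ large enough. Let $g\in\mathcal N$ satisfy $W=\|g-g_0\|_\infty\in(w/2,w]$ and $W\ge1/n$. If the pair $(g,g_0)$ is not flat, or if $\alpha\le\lambda/(128A^3B^3)$, then*
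$$D(g;g_0)\gtrsim\Gamma:=\lambda w\Big\{h+\max_J\operatorname{dist}(x_J,S_w)\Big\},$$
*where the maximum is over the selected cells.*

**Proof.** Write $D=D(g;g_0)$. Reflecting the response axis replaces $f_\varepsilon(e)$ by $f_\varepsilon(-e)$, $\rho$ by $1/\rho$, and $N_J(g,r)$ by $-N_J(g,-r)$. It preserves $D$, and it preserves (A.2) up to a constant factor.

*Flat pairs.* Suppose first that $g>g_0$. Then $|Z_J-W|\le4\alpha W$, so that
$$\big|N_J(g,-W/2)+\rho_J\{F_\varepsilon(W)-F_\varepsilon(W/2)\}\big|\le8A\alpha W\rho_J.$$
The midpoints of the end cells $J,J'$ are at least $1/2$ apart. By (A.2),
$$\frac{|\rho_J-\rho_{J'}|}{\rho_J+\rho_{J'}}\ge\frac{\lambda}{4AB^3}.$$
Consequently
$$D\ge(\rho_J+\rho_{J'})W\Big\{\frac{\lambda}{8A^2B^3}-8A\alpha\Big\}\gtrsim\lambda W\gtrsim\Gamma.$$
The ratio $|\rho_J-\rho_{J'}|/(\rho_J+\rho_{J'})$ is unchanged when $\rho$ is replaced by $1/\rho$. The same bound therefore holds when $g<g_0$.

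*Other pairs.* By reflection it suffices to treat the case where $g-g_0$ is positive at $x_1,\dots,x_4$. This case will supply one point of $S_w$, and the reflected case supplies the other. Write $Z_i,\rho_i,N_i$ for the quantities belonging to $J_i$. By (A.1), for small $\eta$ and large $n$,
$$|Z_i-d_i|\le\alpha W/4,\qquad|x_{J_4}-x_{J_3}|\gtrsim h.\tag{A.4}$$
For $|r|\le W/2$ both $Z_i$ and $Z_i+r$ are positive. Hence
$$N_i(g,r)=\rho_i^{I(r<0)}E\{F_\varepsilon(Z_i+r)-F_\varepsilon(Z_i)\}.\tag{A.5}$$

Let $(Z_j')$ be an independent copy of $(Z_j)$. For $t\in[d_1,(1+\alpha)W]$ and $j<k$, define
$$M_{ij}=EF_\varepsilon(Z_i+Z_j'-t),\qquad U_i^{jk}=M_{ik}-M_{ij}.$$
By (A2) and (A.4), $U_i^{jk}\asymp w$. The matrix $(M_{ij})$ is symmetric, whatever the error distribution. Therefore
$$U_l^{jk}-U_i^{jk}=U_k^{il}-U_j^{il}\qquad(i<l,\ j<k).\tag{A.6}$$
Now evaluate (A.5) at $r=Z_k'-t$ and at $r=Z_j'-t$, subtract, and take expectations. Comparing cells $i$ and $l$ gives
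$$|U_l^{jk}-U_i^{jk}|\le2D\quad\text{if }Z_j,Z_k>t\text{ a.s.},\tag{A.7}$$
$$|\rho_lU_l^{jk}-\rho_iU_i^{jk}|\le2D\quad\text{if }Z_j,Z_k<t\text{ a.s.}\tag{A.8}$$

*Step 1: cells 3 and 4.* Take $t=(d_2+d_3)/2$. By (A.6) and (A.7),
$$|U_4^{12}-U_3^{12}|=|U_2^{34}-U_1^{34}|\le2D.$$
By (A.8), also $|\rho_4U_4^{12}-\rho_3U_3^{12}|\le2D$. Since $U_4^{12}\gtrsim w$, it follows that
$$w|\rho_4-\rho_3|\lesssim D.\tag{A.9}$$
Together with (A.2) and (A.4), this yields $\lambda wh\lesssim D$.

*Step 2: cells 1 and 2.* Take $t=(1+\alpha)W$, so that (A.8) applies to all indices. Let $i\in\{1,2\}$. From (A.8) and (A.9) we get $|U_4^{i4}-U_3^{i4}|\lesssim D$. By (A.6), this says that $|U_4^{34}-U_i^{34}|\lesssim D$. Since also $|\rho_4U_4^{34}-\rho_iU_i^{34}|\le2D$, we obtain
$$w|\rho_4-\rho_i|\lesssim D.\tag{A.10}$$

*Step 3: the exceptional point.* Define
$$\omega(x)=\inf_\nu\ \sup_{|r|,|r'|\le4w}\Big|\int\{q_{\rho(x)}(z+r)-q_{\rho(x)}(z+r')\}\nu(z)\,dz\Big|,$$
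where the infimum is over probability densities $\nu$ on $[0,2w]$. The function $\omega$ is continuous and does not depend on $g$. Let $x^*$ be a minimizer, and put it in $S_w$.

For two such densities $\nu,\nu'$,
$$\iint\{q_a(z+z')-q_a(z+z'-4w)\}\nu(z)\nu'(z')\,dz\,dz'=ab-b',$$
where $b\ge1/A$ and $b'$ do not depend on $a$. For $a=\rho(x)$, bound the modulus of the left side by integrating first against $\nu$. For $a=\rho(x')$, integrate first against $\nu'$. Subtracting, and then taking infima over $\nu$ and $\nu'$, gives
$$|\rho(x)-\rho(x')|\le A\{\omega(x)+\omega(x')\}.$$
In particular,
$$|\rho_4-\rho(x^*)|\le2A\,\omega(x_{J_4}).\tag{A.11}$$

It remains to bound $\omega(x_{J_4})$. For $|r|\le4w$, the right side of (A.3) is Lipschitz in $\rho_J$ with constant $O(w)$. By (A.9), replacing $\rho_3$ by $\rho_4$ changes $N_3$ by $O(D)$. Thus the function
$$G(r)=E\{Q_{\rho_4}(Z_4+r)-Q_{\rho_4}(Z_3+r)\}=\int q_{\rho_4}(z+r)P(Z_3<z\le Z_4)\,dz$$
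satisfies $|G(r)-G(0)|\lesssim D$ for $|r|\le4w$. The weight $P(Z_3<z\le Z_4)$ is supported in $[0,2w]$ and has integral at least $\alpha W/2$. Normalizing it to a density shows that $\omega(x_{J_4})\lesssim D/w$.

Combining this with (A.9)–(A.11) and (A.2) gives $\lambda w|x_{J_i}-x^*|\lesssim D$ for all four cells. With Step 1, the lemma follows. $\square$

For $J\in\mathcal J_w$, consider the average over $X_i\in J$ of the summands in (2.3). Let $\xi_J(w)$ be its largest absolute deviation from the expectation of a summand given $X\in J$. The supremum is taken over $|r|\le4w$ and over $g\in\mathcal N$ with $\|g-m\|_\infty\le2w$.

**Lemma A.4** *If $w\le1/6$, then $E\{\xi_J(w)^2\mid n_J\}\lesssim w/n_J$ on the event $n_J\ge1$.*

**Proof.** Given $n_J$, the observations in $J$ are an i.i.d. sample from the conditional law given $X\in J$. Each summand is a difference of two functions of the form
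$$I\{\varepsilon\le(g-m)(X)+r\}-I(\varepsilon\le0).$$
This class has envelope $I(|\varepsilon|\le6w)$, whose conditional $L_2$ norm is of exact order $w^{1/2}$.

Map $J$ affinely onto $[0,1]$. The functions $(g-m+r)/w$ are then bounded by $6$ and have Hölder seminorm at most $2L|J|^s/w\le2L$. They therefore lie in a fixed Hölder ball. By Theorem 2.7.1 of van der Vaart and Wellner (1996), this ball has supremum norm entropy $O(\tau^{-2/s})$ at radius $\tau^2$. Since the conditional error density is bounded, we obtain $\exp\{O(\tau^{-2/s})\}$ brackets of $L_2$ size $O(\tau w^{1/2})$ for the class.

As $s>1$, the bracketing integral, normalized by the envelope, is bounded. Theorems 2.14.2 and 2.14.5 of the same book then bound the $L_2$ norm of the supremum of the empirical process by a constant times the $L_2$ norm of the envelope. This is the assertion. $\square$

**Proof of Theorem 3.1.** For $s<2$ the result follows from Lemmas A.1 and A.2. Let $s\ge2$. We work on the event of Lemma A.1 intersected with $\{\zeta_n\le\pi_n\}$, which has probability tending to one. We keep track of $\lambda$ for use in Theorem 3.3.

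Fix $K\ge1$, and let $\mathcal W$ be the set of powers of two in $[K\delta_n(\theta),4K_0\pi_n]$. For $w\in\mathcal W$ we have $h\ge n^{-1/5}$ and
$$\lambda^2h^2\ge\frac1{nw^{1+1/s}}\gtrsim\frac{\pi_n}{\log n}.$$
Hence, uniformly over $\mathcal W$,
$$\pi_n=o(\lambda h),\qquad n^{-2}=o(\lambda wh).\tag{A.12}$$

By Chernoff's bound, with probability tending to one $n_J\ge n\eta h/(4A)$ for all $w\in\mathcal W$ and $J\in\mathcal J_w$. Consider the event
$$\xi_J(w)\le\eta\lambda w\{h+\operatorname{dist}(x_J,S_w)\}\quad\text{for all }w\in\mathcal W,\ J\in\mathcal J_w.\tag{A.13}$$
Since $S_w$ has at most two points, $\sum_J\{h+\operatorname{dist}(x_J,S_w)\}^{-2}\lesssim1/(\eta h^2)$. By Lemma A.4 and Markov's inequality, (A.13) fails with probability at most
$$o(1)+O\Big(\eta^{-4}\sum_{w\in\mathcal W}\frac1{n\lambda^2w^{1+3/s}}\Big)=o(1)+O(\eta^{-4}K^{-1-3/s}).\tag{A.14}$$
The sum over cells is dominated by those near $S_w$, which is why no logarithm appears.

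Next we compare $\hat N_J$ with $N_J$. For $x\in J$ and $|e|\le6w$, conditions (A3)(i) and (A4)(i) show that the conditional error density equals
$$c_\theta^-(F_X(x_J))\,q_{\rho_J}(e)+O(w+\lambda\eta h).$$
By Lemma A.2, $\hat c_J^\pm=c_\theta^\pm(F_X(x_J))+O(\pi_n)$. Thus, for $w\in\mathcal W$ and $g\in\mathcal N$ with $\|g-m\|_\infty\le2w$,
$$\sup_{|r|\le4w}|\hat N_J(g,r)-N_J(g,r)|\lesssim\xi_J(w)+w(\lambda\eta h+\pi_n).\tag{A.15}$$

Now let $g\in\mathcal G$ satisfy $W=\|g-g_0\|_\infty\ge K\delta_n(\theta)$. Then $W\ge1/n$, and the corresponding $w$ belongs to $\mathcal W$. Since $N_J(g_0,r)=F_\varepsilon(r)-1/2+O(n^{-2})$ for every cell, we have $D(g_0;g)\lesssim n^{-2}$. On the event (A.13), relations (A.12) and (A.15) give
$$\hat D(g_0;g)\lesssim\{\eta+o(1)\}\Gamma,\qquad|\hat D(g;g_0)-D(g;g_0)|\lesssim\{\eta+o(1)\}\Gamma.$$
On the other hand, $D(g;g_0)\gtrsim\Gamma$ by Lemma A.3. If $\eta$ is small enough and $n$ is large, $g$ therefore does not beat $g_0$. Hence $R(g_0)\le K\delta_n(\theta)$.

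Of two distinct candidates, at least one beats the other. It follows that
$$\|\hat m-g_0\|_\infty\le\max\{R(\hat m),R(g_0)\}=R(g_0).$$
Since $K$ in (A.14) is arbitrary and $\lambda\ge\lambda_0$, we conclude that $\|\hat m-m\|_\infty=O_P(r_n)$. Lemma A.2 gives the bound for $\hat F_{\hat m}$.

Finally, let $s>3$ and put $t_n=r_n\log n=o(n^{-1/2})$. With probability tending to one, $\|\hat H_{\hat m}-\hat H_m\|_\infty$ is at most the largest fraction of errors in an interval of length $2t_n$. The map $F_\varepsilon$ sends such an interval into at most two adjacent cells of a grid of mesh $2At_n$. By Chernoff's bound, the largest fraction of the uniform variables $F_\varepsilon(\varepsilon_i)$ in a cell is $O_P(t_n+\log n/n)=o_P(n^{-1/2})$. $\square$

**Proof of Theorem 3.2.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

For (a), note that $\int_0^1c_\theta(u,v)\,dv=1$ for $u\ne1/2$. Letting $u\to1/2\pm$ gives (1.3). Hence there is $x_0$ with $c_\theta^+(x_0)=c_\theta^-(x_0)$. Put $\beta(e,x)=c_\theta(\Phi(e),x)$.

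For (b), define $F_\varepsilon$ by $\mathcal C_\theta^2(F_\varepsilon(e),x_0)=\Phi(e)$. Then $F_\varepsilon(0)=1/2$ and $f_\varepsilon=\phi/c_\theta(F_\varepsilon,x_0)$, so (A2) holds because $A\ge5B$. Put $\beta(e,x)=c_\theta(F_\varepsilon(e),x)/c_\theta(F_\varepsilon(e),x_0)$.

In both cases the conditional error density is $p(e|x)=\phi(e)\beta(e,x)$. The function $\beta$ is bounded above and away from zero, and it is Lipschitz in $e$ on each half-line. By (A4)(i), its jump at $e=0$ is $O(\lambda|x-x_0|)$. Write
$$p(e-t|x)-p(e|x)=\{\phi(e-t)-\phi(e)\}\beta(e-t,x)+\phi(e)\{\beta(e-t,x)-\beta(e,x)\}.$$
The jump contributes only for $e$ between $0$ and $t$. Thus, for $0\le t\le1$,
$$\int\frac{\{p(e-t|x)-p(e|x)\}^2}{p(e|x)}\,de\lesssim t^2+\lambda^2(x-x_0)^2t.\tag{A.16}$$

Fix a smooth function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. Put $h=b_n^{1/s}$ and compare
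$$m_0=0\qquad\text{with}\qquad m_1(x)=\kappa h^s\psi((x-x_0)/h).$$
For small $\kappa$ both belong to $\Sigma(s,L)$. By (A.16), the Kullback–Leibler divergence between the laws of the two samples is
$$O\big(\kappa n(h^{2s+1}+\lambda^2h^{s+3})\big)=O(\kappa).$$
The values of $m(x_0)$ differ by $\kappa b_n$, and those of $F(0|x_0)$ differ by at least a constant multiple of this. The two-point bound (Tsybakov (2009), Theorem 2.2) proves (b) and the first assertion of (a).

If $s<2$, take instead $h=\pi_n^{1/s}$. There are $M\asymp h^{s/2-1}$ translates of the bump with disjoint supports, contained in $[0,1]$ and within distance $h^{s/2}$ of $x_0$. By (A.16), each has divergence $O(\kappa nh^{2s+1})=O(\kappa\log n)$ from $m_0$, whereas $\log M\gtrsim\log n$. The regression functions, and also the functions $F(0|\cdot)$, are pairwise separated in supremum norm by a constant multiple of $\kappa\pi_n$. For small $\kappa$, the bound for many hypotheses (Tsybakov (2009), Theorem 2.5) completes (a).

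For (c), fix a bounded function $\chi$ that vanishes on $(-\infty,0]$ and satisfies $\int\chi\phi=0$ and $\int_0^1\chi\phi>0$. Compare the error densities $\phi$ and $\phi(1+n^{-1/2}\chi)$. For large $n$ both satisfy (A2). Their distribution functions differ by $O(n^{-1/2})$ and always lie on the same side of $1/2$. By (A3)(i), the ratio of the two joint densities is $1+O(n^{-1/2})$ uniformly, so the divergence between the samples is bounded. The values of $F(1|x_0)$ differ by at least $n^{-1/2}B^{-1}\int_0^1\chi\phi$, and the two-point bound applies again. $\square$

**Proof of Theorem 3.3.** The comparison of $g$ with $g_0$ in the proof of Theorem 3.1 used the lower bound on $\lambda$ only for flat pairs. Hence, outside an event whose probability is bounded by (A.14), no $g\in\mathcal G$ with $\|g-g_0\|_\infty\ge K\delta_n(\theta)$ beats $g_0$ unless the pair is flat.

For a flat pair with $W\ge1/n$, the function $g-m$ has constant sign and modulus at least $W/2$. The sign criterion of $g$ is then at least $W/(2A)-\zeta_n$, while that of $g_0$ is at most $\zeta_n+An^{-2}$. Thus $g$ can beat $g_0$ only if $W\lesssim\zeta_n+1/n$. It follows that
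$$\|\check m-g_0\|_\infty\le R(g_0)\lesssim K\delta_n(\theta)+\zeta_n+1/n.$$
By Lemma A.1 we also have $\|\check m-m\|_\infty\le K_0\pi_n$. An application of Lemma A.2 finishes the proof. $\square$
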